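# Components and Holes of Preconditioned Right-Quantified Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The united solution set of a regular interval linear system is connected. Chabert and Goldsztejn observed that this can fail when universal quantifiers are allowed in the right-hand side, even for a preconditioned matrix, i.e., a matrix $\mathbf A$ centered at the identity with $\rho(\operatorname{rad}\mathbf A)<1$.

This paper determines how complicated such preconditioned *right-quantified* solution sets can be. With $n$ unknowns, there are at most $2^{n-1}$ connected components. More generally, the $k$th Betti number is at most that of the $k$-skeleton of the $(n-1)$-dimensional cube, and each of these bounds is attained. We also characterize the homotopy types that occur when $n$ is unrestricted. They include all spheres and tori, and arbitrary torsion in homology from degree two on, but neither the real nor the complex projective plane.

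## 1. Introduction

Let $\mathbf A$ be an $n\times n$ interval matrix and $\mathbf b$ an interval vector. The *united solution set* of $\mathbf Ax=\mathbf b$ consists of the points $x$ such that

$$(\exists A\in\mathbf A)(\exists b\in\mathbf b)(Ax=b).\tag{1.1}$$

If $\mathbf A$ is regular, this set is a continuous image of the convex set $\mathbf A\times\mathbf b$, so it is connected. The *controllable solution set* is defined instead by

$$(\forall b\in\mathbf b)(\exists A\in\mathbf A)(Ax=b).\tag{1.2}$$

Both are examples of *right-quantified solution sets* [4]. In these, the matrix is existentially quantified, each component of $\mathbf b$ has its own quantifier, and the universal quantifiers come first. They form a subclass of the AE-solution sets [15], and they arise in a branch-and-prune algorithm for quantified non-linear systems [6].

We call the system *preconditioned* if $\operatorname{mid}\mathbf A=I$ and $\rho(\operatorname{rad}\mathbf A)<1$. For such systems, Hansen [7], Bliek [2] and Rohn [13] gave explicit formulae for the hull of the united solution set. Chabert and Goldsztejn [4] extended them to right-quantified solution sets, and pointed out that these may be disconnected. Their example has two components in the plane.

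With one more unknown, a hole can appear.

EXAMPLE 1.1. The controllable solution set of

$$\begin{pmatrix}1&0&[-0.5,0.5]\\0&1&[-0.5,0.5]\\ [-0.5,0.5]&[-0.5,0.5]&1\end{pmatrix}x=\begin{pmatrix}0\\0\\ [0.75,1.25]\end{pmatrix}$$

is a ring around the $x_3$-axis. It has the homotopy type of a circle (see Section 5).

It is therefore natural to ask how many components and holes a preconditioned right-quantified solution set can have, and which shapes it can take. We answer both questions.

The related work known to us concerns connectedness. An AE-solution set is convex in each orthant [15], so it has at most $2^n$ components. Jansson [12] studied united solution sets through a graph whose vertices are orthants. Connectedness has also been investigated for absolute value equations [9], [14]. Hladík and Hartman [10] give a sufficient condition for it in the case of absolute value inequalities, where $2^n$ components do occur. To our knowledge, neither the maximum number of components nor the higher homology of right-quantified solution sets has been determined.

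Two of our tools come from other fields. The first is a Hochster-type formula [11], well known for real moment-angle complexes [1], [3]. The second is the Erdős–Ko–Rado theorem [5].

## 2. Main Result

We first fix the terminology.

A *polyhedron* is a finite union of convex polytopes, and is thus compact. For a polyhedron $S$, the Betti number $\beta_k(S)$ is the dimension of its $k$th homology group over a field, which is arbitrary but fixed. In particular, $\beta_0(S)$ is the number of components. We refer to [8] for standard facts of topology.

A *subcomplex* of the cube $[-1,1]^m$ is a union of closed faces. The *$k$-skeleton* is the union of the faces of dimension at most $k$. Its $k$th Betti number (see Corollary 3.1) is

$$N_0(m):=2^m,\qquad N_k(m):=\sum_{t=k+1}^{m}\binom mt\binom{t-1}{k}\quad(k\ge1).$$

THEOREM 2.1. *Let $\Sigma$ be a right-quantified solution set of a preconditioned system with $n\geq 1$ unknowns. Then*

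$$\beta_k(\Sigma)\le N_k(n-1)\qquad\text{for all }k\ge0.$$

*In particular, $\Sigma$ has at most $2^{n-1}$ components. For each $n$ and $k$, equality holds for the controllable solution set of some preconditioned system.*

Call a subcomplex $X$ of $[-1,1]^m$ **monotone** if replacing any coordinate of a point of $X$ by $1$ always gives a point of $X$.

THEOREM 2.2. *A space has the homotopy type of a right-quantified solution set of some preconditioned system iff it has the homotopy type of a monotone subcomplex of some cube. All these types are already realized by controllable solution sets.*

COROLLARY 2.1. *Consider the nonempty right-quantified solution sets of preconditioned systems, with any number of unknowns.*

(i) *Their homotopy types include all spheres, all tori, and the suspensions of all finite simplicial complexes.*

(ii) *A sequence $(G_k)_{k\ge0}$ of finitely generated abelian groups, almost all zero, is the integral homology of such a set iff $G_0\ne0$ and both $G_0$ and $G_1$ are free.*

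(iii) *In such a set, every mod 2 cohomology class of positive degree has square zero. Hence the homotopy types of the real and complex projective planes and of the Klein bottle do not occur.*

The upper bound is proven in Section 4, by distinguishing two situations. If every $\mathbf b_i$ is universally quantified and has positive radius, the orthants met by $\Sigma$ form an intersecting family, and the Erdős–Ko–Rado theorem applies. Otherwise, one unknown can be eliminated, at the price of three smaller systems. These are no longer interval linear systems, so the induction runs in a wider class, introduced in Section 3.

Equality is treated in Section 5. Theorem 2.2 and its corollary are proven in Section 6.

## 3. Preliminary Results

Following [4], put $\Delta:=\operatorname{rad}\mathbf A$ and $b:=\operatorname{mid}\mathbf b$. Put $\delta_i:=\operatorname{rad}\mathbf b_i$ if $\mathbf b_i$ is existentially quantified, and $\delta_i:=-\operatorname{rad}\mathbf b_i$ otherwise. We use the following known description of the right-quantified solution set $\Sigma$ [15].

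PROPOSITION 3.1.

$$x\in\Sigma\iff|(\operatorname{mid}\mathbf A)x-b|\le\Delta|x|+\delta.$$

Every $\delta\in\mathbb R^n$ can occur, and controllable solution sets correspond to $\delta\le0$.

DEFINITION 3.1. A function $f:\mathbb R^n\to\mathbb R$ is **admissible** if it is the minimum of finitely many affine functions $u\mapsto a^Tu+c$ with $a\ge0$ and $\|a\|_1<1$. An **admissible set** is a set

$$\Sigma(r,b):=\{x\in\mathbb R^n\mid |x-b|\le r(|x|)\},$$

where $b\ge0$ and the components $r_1,\dots,r_n$ of $r$ are admissible.

An admissible function is concave and nondecreasing. It is also Lipschitz for $\|\cdot\|_\infty$, with a constant less than $1$. If $q<1$ is such a constant for all the $r_i$, then every $x\in\Sigma(r,b)$ satisfies $|x_i|\le b_i+r_i(0)+q\|x\|_\infty$. So an admissible set is bounded. It is therefore a polyhedron, and by concavity it is convex in each closed orthant.

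LEMMA 3.1. *A right-quantified solution set of a preconditioned system is the image of an admissible set under a regular diagonal matrix.*

*Proof.* Let $\mathbf 1$ be the vector of ones, and $v:=\sum_{j\ge0}\Delta^j\mathbf 1$. Then $v\ge\mathbf 1$ and $\Delta v=v-\mathbf 1$. Substitute $x_i=v_i\xi_i$ if $b_i\ge0$, and $x_i=-v_i\xi_i$ otherwise. The $i$th inequality becomes

$$\Bigl|\xi_i-\frac{|b_i|}{v_i}\Bigr|\le\sum_j\frac{\Delta_{ij}v_j}{v_i}|\xi_j|+\frac{\delta_i}{v_i}.$$

The coefficients of the $|\xi_j|$ add up to $1-1/v_i<1$. □

LEMMA 3.2. *Let $P$ be a polyhedron and $\pi:P\to\pi(P)$ a coordinate projection with convex fibers. Then $\pi$ is a homotopy equivalence.*

*Proof.* As $P$ is compact and the fibers are connected, $\pi$ induces a bijection on components. By Smale's theorem [16], a continuous surjection between connected polyhedra whose fibers are contractible and locally contractible induces isomorphisms on all homotopy groups. Apply this and Whitehead's theorem to each component. □

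To a sign vector $s\in\{-1,0,1\}^n$ we attach a closed cone and a face of the cube:

$$\begin{aligned}O_s&:=\{x\in\mathbb R^n\mid s_ix_i=|x_i|\text{ for all }i\},\\ F_s&:=\{y\in[-1,1]^n\mid y_i=s_i\text{ whenever }s_i\ne0\}.\end{aligned}$$

Orthants correspond to vertices, and $F_{s'}\subseteq F_s$ iff $O_{s'}\supseteq O_s$.

DEFINITION 3.2. The **orthant complex** $X(S)$ of a set $S\subseteq\mathbb R^n$ is the subcomplex whose faces are the $F_s$ with $S\cap O_s\neq\emptyset$.

Its vertices and edges form the graph of orthants used in [12], [14]. The next result is a form of the nerve theorem.

PROPOSITION 3.2. *A polyhedron $S$ that is convex in each closed orthant is homotopy equivalent to $X(S)$.*

*Proof.* Consider the polyhedron

$$\bigcup_s\,(S\cap O_s)\times F_s=\{(x,y)\in S\times[-1,1]^n\mid x_iy_i=|x_i|\text{ for all }i\}.$$

Its fiber over $x\in S$ is $F_s$, where $s$ is the sign vector of $x$. Its fiber over a point $y$ in the relative interior of a face $F_s$ is $S\cap O_s$. So it projects onto $S$ and onto $X(S)$ with convex fibers, and Lemma 3.2 applies twice. □

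Chabert and Goldsztejn [4, Proposition 4.1] show that a solution can be moved towards the orthant containing $b$. The same holds for all the cones $O_s$.

PROPOSITION 3.3. *The orthant complex of an admissible set is monotone.*

*Proof.* Let $x\in\Sigma(r,b)\cap O_s$, and replace $x_i$ by $|x_i|$. This leaves $r(|x|)$ unchanged and, since $b_i\ge0$, does not increase $|x_i-b_i|$. The new point lies in $\Sigma(r,b)\cap O_{s'}$, where $s'$ is $s$ with $s_i$ replaced by $1$. □

For $Z\subseteq T\subseteq[1..n]$, let $F_{T,Z}$ be the face whose sign vector is $0$ on $Z$, $-1$ on $T\setminus Z$, and $1$ outside $T$. Given a subcomplex $X$, put

$$K_T:=\{Z\subseteq T\mid F_{T,Z}\subseteq X\}.$$

If the vertex $F_{T,\emptyset}$ belongs to $X$, we call $T$ *active*. Then $K_T$ is a simplicial complex, possibly equal to $\{\emptyset\}$. The reduced homology of $\{\emptyset\}$ has rank one and lies in degree $-1$.

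The following formula is known for real moment-angle complexes, i.e., for subcomplexes invariant under all sign changes [1], [3]. The usual change of basis only requires monotonicity.

PROPOSITION 3.4. *If $X$ is monotone then, with coefficients in $\mathbb Z$ or in a field,*

$$H_k(X)\cong\bigoplus_{T\text{ active}}\tilde H_{k-1}(K_T).\tag{3.1}$$

*Proof.* The cellular chain complex of $[-1,1]$ has a basis formed by the vertex $p=\{1\}$, the edge $e$, and $d:=\partial e=\{1\}-\{-1\}$. The chain complex of the cube is its $n$th tensor power. Let $[T,Z]$ be the tensor with factors $e$ on $Z$, $d$ on $T\setminus Z$, and $p$ outside $T$.

Expanding the factors $d$ shows that $[T,Z]$ is $\pm F_{T,Z}$ plus a combination of faces $F_{T',Z}$ with $T'\subsetneq T$. If $Z\in K_T$, all these faces lie in $X$ by monotonicity. By triangularity, the $[T,Z]$ with $Z\in K_T$ form a basis of the chains of $X$. For $Z=\{j_1<\dots<j_k\}$,

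$$\partial[T,Z]=\sum_{l=1}^k(-1)^{l-1}[T,Z\setminus\{j_l\}].$$

So the chain complex splits according to $T$. Each summand is the augmented chain complex of $K_T$, shifted by one degree. □

Define $w_k(t):=\binom{t-1}{k}$ for $t\ge1$, together with $w_0(0):=1$ and $w_k(0):=0$ for $k\ge1$. Then $w_k$ is nondecreasing, and

$$N_k(m)=\sum_{t=0}^m\binom mt w_k(t).\tag{3.2}$$

COROLLARY 3.1. *If $X$ is monotone, then*

$$\beta_k(X)\le\sum_{T\text{ active}}w_k(|T|).$$

*The $k$-skeleton of $[-1,1]^m$ has $k$th Betti number $N_k(m)$.*

*Proof.* The reduced $(k-1)$-cycles of $K_T$ are cycles of the full simplex on $T$, and the latter form a space of dimension $w_k(|T|)$. This gives the inequality. For the $k$-skeleton, every $T$ is active and $K_T$ consists of all subsets of $T$ with at most $k$ elements. All these cycles are then present, and no nonzero one is a boundary. □

## 4. Upper Bounds of $\beta_k$

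Throughout this section, $\Sigma=\Sigma(r,b)$ is an admissible set in $\mathbb R^n$. The two situations announced in Section 2 are distinguished by the signs of $r(0)$. For an interval system, these are the signs of $\delta$.

### 4.1. Intersecting Orthants

LEMMA 4.1. *Assume $r_i(0)<0$ for all $i$. For any $x,\hat x\in\Sigma$, there is an index $i$ such that $x_i>0$ and $\hat x_i>0$.*

*Proof.* Assume the contrary and fix $i$. If, say, $x_i\le0$, then $|x_i-b_i|=|x_i|+b_i$, whereas $|\hat x_i-b_i|\ge|\hat x_i|-b_i$. Hence, for every $i$,

$$|x_i|+|\hat x_i|\le|x_i-b_i|+|\hat x_i-b_i|\le r_i(|x|)+r_i(|\hat x|).$$

By concavity, $u:=(|x|+|\hat x|)/2$ satisfies $0\le u\le r(u)$. Choosing $i$ with $u_i=\|u\|_\infty$, we obtain $u_i\le r_i(0)+qu_i<u_i$, a contradiction. □

PROPOSITION 4.1. *If $r_i(0)<0$ for all $i$, then $\beta_k(\Sigma)\le N_k(n-1)$ for all $k\ge0$.*

*Proof.* Let $\mathcal C$ be the family of the complements of the active sets of $X(\Sigma)$. For each $C\in\mathcal C$, some point of $\Sigma$ is nonpositive outside $C$. By Lemma 4.1, any two members of $\mathcal C$, distinct or not, intersect.

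The weight $c\mapsto w_k(n-c)$ is nonnegative and nonincreasing. Propositions 3.2 and 3.3, Corollary 3.1 and the weighted Erdős–Ko–Rado inequality (Lemma A.1 in the appendix) give

$$\beta_k(\Sigma)\le\sum_{C\in\mathcal C}w_k(n-|C|)\le\sum_{c=1}^n\binom{n-1}{c-1}w_k(n-c).$$

With $t=n-c$, the last sum is $N_k(n-1)$ by (3.2). □

### 4.2. Elimination of an Unknown

Assume now that $n\ge2$ and that some $r_i(0)$ is nonnegative. After reordering, $r_n(0)\ge0$. A prime will denote the first $n-1$ components of a vector, and of $r$.

LEMMA 4.2. *Let $f$ be admissible on $\mathbb R^n$.*

(i) *For every $\gamma\in\mathbb R$, there is an admissible $g$ on $\mathbb R^{n-1}$ such that*
$$t\le f(u',t)+\gamma\iff t\le g(u').$$

(ii) *If $g$ is admissible on $\mathbb R^{n-1}$, so are $\min\{g,0\}$ and $u'\mapsto f(u',g(u'))$.*

*Proof.* (i) For each affine piece $a^Tu+c$ of $f$, the inequality $t\le a'^Tu'+a_nt+c+\gamma$ is equivalent to

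$$t\le\frac{a'^Tu'+c+\gamma}{1-a_n},$$

and $\|a'\|_1/(1-a_n)<1$. Let $g$ be the minimum of these right-hand sides.

(ii) The first claim is clear. As $a_n\ge0$, the composite function is a minimum of affine functions with coefficient vectors $a'+a_nh$, where $h$ is the coefficient vector of a piece of $g$. These vectors are nonnegative, and $\|a'+a_nh\|_1\le\|a\|_1<1$. □

We can thus define admissible functions $g^+$, $g^-$ and $g^0$ by

$$t\le r_n(u',t)\pm b_n\iff t\le g^\pm(u'),\qquad g^0:=\min\{g^-,0\}.\tag{4.1}$$

They give three admissible sets in $\mathbb R^{n-1}$:

$$\Sigma^\alpha:=\bigl\{x'\bigm| |x'-b'|\le r'\bigl(|x'|,g^\alpha(|x'|)\bigr)\bigr\},\qquad\alpha\in\{+,-,0\}.$$

The minimum in $g^0$ is the reason for leaving the class of interval linear systems.

For a set $S\subseteq\mathbb R^n$, write $S_{\ge}$, $S_{\le}$ and $S_{=}$ for the parts where the last coordinate is nonnegative, nonpositive and zero.

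LEMMA 4.3 (Positive half). *$\Sigma_{\ge}$ is homotopy equivalent to $\Sigma^+$.*

*Proof.* If $(x',t)\in\Sigma_\ge$, the last inequality of the system gives $t\le r_n(|x'|,t)+b_n$, i.e., $t\le g^+(|x'|)$. Since $r'$ is nondecreasing, $x'\in\Sigma^+$.

Conversely, let $x'\in\Sigma^+$ and $t:=g^+(|x'|)$. We have $r_n(|x'|,b_n)\ge r_n(0)\ge0$, so (4.1) gives $b_n\le t$. Hence $t\ge0$ and, by (4.1) again,

$$|t-b_n|=t-b_n\le r_n(|x'|,t).$$

The other inequalities hold by definition of $\Sigma^+$, so $(x',t)\in\Sigma_\ge$.

Thus $\Sigma_\ge$ projects onto $\Sigma^+$. Each fiber is the intersection of $\Sigma$ with a half-line contained in a single orthant, so it is convex. Apply Lemma 3.2. □

LEMMA 4.4 (Negative half). *There are polyhedra $V\subseteq W$, homotopy equivalent to $\Sigma^0$ and $\Sigma^-$ respectively, such that*

$$H_k(\Sigma,\Sigma_\ge)\cong H_k(W,V)\qquad\text{for all }k.$$

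*Proof.* For $t\ge0$ we have $|-t-b_n|=t+b_n$. So, by (4.1), the point $(x',-t)$ belongs to $\Sigma$ iff

$$t\le g^-(|x'|)\qquad\text{and}\qquad|x'-b'|\le r'(|x'|,t).\tag{4.2}$$

The idea is to continue these inequalities to negative $t$, without taking the absolute value of $t$. Put $L:=g^0(0)\le0$, and

$$W:=\{(x',t)\mid t\ge L\text{ and (4.2) holds}\},\qquad V:=W_\le.$$

Note that $L\le g^0(|x'|)\le g^-(|x'|)$ for all $x'$.

The second condition of (4.2) is preserved when $t$ increases. So the fiber of $W$ over $x'$ is an interval, which is nonempty iff it contains $g^-(|x'|)$, i.e., iff $x'\in\Sigma^-$. Likewise, the fiber of $V$ is an interval, which is nonempty iff it contains $g^0(|x'|)$, i.e., iff $x'\in\Sigma^0$. In particular, $W$ and $V$ are bounded, hence polyhedra. Lemma 3.2 gives the two homotopy equivalences.

Finally, changing the sign of the last coordinate maps the pair $(\Sigma_\le,\Sigma_=)$ onto $(W_\ge,W_=)$. By excision for polyhedra, used twice,

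$$H_k(\Sigma,\Sigma_\ge)\cong H_k(\Sigma_\le,\Sigma_=)\cong H_k(W_\ge,W_=)\cong H_k(W,V).\qquad\square$$

Let $\tilde\beta_k$ denote the reduced Betti numbers. As usual, $\tilde\beta_{-1}$ is $1$ for the empty set and $0$ otherwise. The long exact sequence of a pair then holds without any assumption of non-emptiness.

PROPOSITION 4.2. *If $n\ge2$ and $r_n(0)\ge0$, then for all $k\ge0$,*

$$\tilde\beta_k(\Sigma)\le\tilde\beta_k(\Sigma^+)+\tilde\beta_k(\Sigma^-)+\tilde\beta_{k-1}(\Sigma^0).$$

*Proof.* Combine Lemmas 4.3 and 4.4 with the exact sequences

$$\tilde H_k(\Sigma_\ge)\to\tilde H_k(\Sigma)\to H_k(\Sigma,\Sigma_\ge),\qquad \tilde H_k(W)\to H_k(W,V)\to\tilde H_{k-1}(V).\qquad\square$$

### 4.3. The Global Bound

Put $\tilde N_{-1}(m):=1$, $\tilde N_0(m):=2^m-1$, and $\tilde N_k(m):=N_k(m)$ for $k\ge1$. We check in the appendix (Lemma A.2) that

$$\tilde N_k(m)=2\tilde N_k(m-1)+\tilde N_{k-1}(m-1)\qquad(k\ge0,\ m\ge1).\tag{4.3}$$

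PROPOSITION 4.3. *Every admissible set $\Sigma\subseteq\mathbb R^n$ satisfies $\beta_k(\Sigma)\le N_k(n-1)$ for all $k\ge0$.*

*Proof.* The claim is equivalent to $\tilde\beta_k(\Sigma)\le\tilde N_k(n-1)$ for all $k\ge-1$, the case $k=-1$ being trivial. We argue by induction on $n$.

If $n=1$, the set is defined by $x-r(|x|)\le b\le x+r(|x|)$. Both functions $x\mp r(|x|)$ are increasing, since $q<1$. So $\Sigma$ is empty or an interval, and the claim holds.

Let $n\ge2$. If all the $r_i(0)$ are negative, Proposition 4.1 applies. Otherwise, Proposition 4.2, the induction hypothesis and (4.3) give

$$\tilde\beta_k(\Sigma)\le2\tilde N_k(n-2)+\tilde N_{k-1}(n-2)=\tilde N_k(n-1).\qquad\square$$

Together with Lemma 3.1, this proves the inequality of Theorem 2.1.

## 5. Sharpness of the Bounds

If $k\ge n-1$, the bound is attained by a single point. So let $0\le k\le n-2$ and $0<\varepsilon<1/\sqrt{n-1}$, and consider

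$$|x_j|\le\varepsilon|x_n|\quad(j<n),\qquad|x_n-1|\le\varepsilon\sum_{j<n}|x_j|-\varepsilon^2(n-1-k).\tag{5.1}$$

Here $\delta\le0$ and $\rho(\Delta)=\varepsilon\sqrt{n-1}<1$. So (5.1) describes the controllable solution set of a preconditioned system. Example 1.1 is the case $n=3$, $k=1$, $\varepsilon=0.5$.

PROPOSITION 5.1. *The solution set of (5.1) is homotopy equivalent to the $k$-skeleton of $[-1,1]^{n-1}$.*

*Proof.* Let $x$ be a solution, and let $p$ be the number of nonzero components of $x'$. Then

$$|x_n-1|\le\varepsilon^2p\,|x_n|-\varepsilon^2(n-1-k).$$

As $\varepsilon^2p<1$, this forces $x_n>0$. Using $|x_n|\le1+|x_n-1|$, we also get

$$0\le(1-\varepsilon^2p)\,|x_n-1|\le\varepsilon^2\bigl(p-(n-1-k)\bigr).$$

So $x'$ has at most $k$ zeros. Conversely, if $s'\in\{-1,0,1\}^{n-1}$ has at most $k$ zeros, then $(\varepsilon s',1)$ is a solution. The orthant complex is therefore the $k$-skeleton of the facet $y_n=1$, and Proposition 3.2 applies. □

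With Corollary 3.1, this completes the proof of Theorem 2.1. Notice that only one component of $\mathbf b$ has positive radius, and that all the radii can be arbitrarily small.

## 6. Existence of Prescribed Shapes

The "only if" part of Theorem 2.2 follows from Lemma 3.1 and Propositions 3.2 and 3.3. The next proposition gives the rest.

PROPOSITION 6.1. *Every monotone subcomplex $X$ of $[-1,1]^m$ is homotopy equivalent to the controllable solution set of a preconditioned system with $\rho(\Delta)=0$.*

*Proof.* Order the signs by $0\prec-1\prec1$, and the sign vectors componentwise. Let $\mathcal M$ be the set of the $s$ such that $F_s\not\subseteq X$. Since $X$ is a monotone subcomplex,

$$s\in\mathcal M\ \text{ and }\ \sigma\preceq s\quad\Longrightarrow\quad\sigma\in\mathcal M.\tag{6.1}$$

For $s\in\mathcal M$ and $x\in\mathbb R^m$, put

$$h_s(x):=\sum_{j:\,s_j=0}|x_j|+\frac1{2m+1}\sum_{j:\,s_j=-1}|x_j|.$$

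Consider the following system in the unknowns $x_0,x_1,\dots,x_m$ and $z_s$, $s\in\mathcal M$:

$$|x_0-1|\le0,\qquad|x_j-m|\le(m+1)|x_0|\quad(1\le j\le m),\qquad|z_s|\le h_s(x)-1.$$

Its matrix $\Delta$ is nonnegative and strictly triangular, and $\delta\le0$. By Lemma 3.2, its solution set is homotopy equivalent to

$$S:=\{x\in[-1,2m+1]^m\mid h_s(x)\ge1\text{ for all }s\in\mathcal M\}.$$

This polyhedron is convex in each orthant. By Proposition 3.2, it suffices to show that $X(S)=X$.

Given a sign vector $\sigma$, let $x^\sigma_j$ be $0$, $-1$ or $2m+1$ according to whether $\sigma_j$ is $0$, $-1$ or $1$. The point $x^\sigma$ maximizes all the $|x_j|$ on $O_\sigma\cap[-1,2m+1]^m$. So $S$ meets $O_\sigma$ iff $x^\sigma\in S$.

If $\sigma\preceq s$, then $h_s(x^\sigma)\le m/(2m+1)<1$. If $\sigma\not\preceq s$, there is a $j$ with $s_j=0$ and $\sigma_j\ne0$, or with $s_j=-1$ and $\sigma_j=1$. This index alone contributes at least $1$ to $h_s(x^\sigma)$. Hence $S$ misses $O_\sigma$ iff $\sigma\preceq s$ for some $s\in\mathcal M$. By (6.1), this means $\sigma\in\mathcal M$. □

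*Remark 6.1.* Universal quantifiers in a preconditioned matrix produce no further homotopy types. They only change the signs of some entries of $\Delta$ in Proposition 3.1 [15]. The solution set remains bounded and convex in each orthant. After reflecting coordinates so that $b\ge0$, the proof of Proposition 3.3 applies unchanged.

To derive Corollary 2.1, we give a geometric meaning to the summands of (3.1), as is done for polyhedral products in [1]. Let $X$ be monotone and let $T\ne\emptyset$ be active. Put

$$X_T:=\{y\in X\mid y_j=1\text{ for all }j\notin T\},\qquad U_T:=\{y\in X_T\mid y_j=1\text{ for some }j\in T\}.$$

LEMMA 6.1. *The quotient $X_T/U_T$ is the suspension of $K_T$. There is a map $X\to X_T/U_T$ that induces, in positive degrees, the projection onto the summand $T$ of (3.1).*

*Proof.* In the coordinates $\lambda_j=(1+y_j)/2$, $j\in T$, the union of the faces $F_{T,Z}$ with $Z\in K_T$ is

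$$\{\lambda\in[0,1]^T\mid\text{the support of }\lambda\text{ belongs to }K_T\}.$$

This is a cone with apex $0$. Its base, given by $\max_j\lambda_j=1$, is a copy of $K_T$. The cone contains $X_T\setminus U_T$ and meets $U_T$ exactly in its base, which proves the first claim.

By monotonicity, setting $y_j:=1$ for all $j\notin T$ defines a cellular map $X\to X_T$. On each of these factors it fixes $p$ and sends $d$ and $e$ to zero. So it fixes $[T',Z]$ if $T'\subseteq T$, and sends it to zero otherwise. The chains of $U_T$ are spanned by the basis elements $[T',Z]$ with $T'\subsetneq T$. After passing to the quotient, only the summand $T$ remains. □

*Proof of Corollary 2.1.* (i) Let $K$ be a simplicial complex on $[1..m]$, $m\geq 1$. Let $U$ be the union of the facets $y_j=1$ of the cube, and let $X_K$ be the union of $U$ and the faces $F_{[1..m],Z}$ with $Z\in K$. Then $X_K$ is monotone. Since $U$ is star-shaped, $X_K$ is homotopy equivalent to $X_K/U$, which is the suspension of $K$ by Lemma 6.1. Spheres are suspensions, and tori are obtained because products of monotone subcomplexes are monotone.

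(ii) The groups $\tilde H_{-1}$ and $\tilde H_0$ of a simplicial complex are free, so the condition is necessary by (3.1).

Conversely, choose a finite complex $K$ with $\tilde H_{k-1}(K)\cong G_k$ for all $k\ge1$. A wedge of spheres and Moore spaces, together with $\operatorname{rank}G_1$ isolated points, will do. Then $X_K$ is connected and has the required groups in positive degrees. To adjust $G_0$, note that if $X$ is nonempty and monotone, so is $(X\times\{1\})\cup\{(1,\dots,1,-1)\}$. This operation adds one isolated point.

(iii) By Lemma 6.1, every mod 2 cohomology class of positive degree is a sum of classes pulled back from suspensions. Products of classes of positive degree vanish in a suspension, and squaring is additive mod 2. Each of the three spaces named has a class of positive degree with nonzero square. □

## 7. Application

Table 1 lists the first values given by Theorem 2.1.

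*Table 1.* Largest Betti numbers of a preconditioned right-quantified solution set.

| $n$ | $\beta_0$ | $\beta_1$ | $\beta_2$ | $\beta_3$ | $\beta_4$ |
|---|---|---|---|---|---|
| 2 | 2 | 0 | 0 | 0 | 0 |
| 3 | 4 | 1 | 0 | 0 | 0 |
| 4 | 8 | 5 | 1 | 0 | 0 |
| 5 | 16 | 17 | 7 | 1 | 0 |
| 6 | 32 | 49 | 31 | 9 | 1 |

The planar example of [4] and Example 1.1 are thus both extremal. For $n\ge2$ we always have $\beta_{n-1}=0$, so by Alexander duality the solution set never encloses a cavity. On the other hand, Lemma A.2 shows that $\max_kN_k(n-1)$ has order $3^n/\sqrt n$. Holes can be exponentially more numerous than orthants.

The appearance of $n-1$ might suggest that some unknown can always be projected away without changing the topology. This is not so.

EXAMPLE 7.1. Let $n\ge3$ be odd, $0<\eta<1/n$ and $0<\theta<1$. With indices taken modulo $n$, consider

$$|x_i-1|\le\theta|x_{i-1}|-\eta\qquad(i\in[1..n]).$$

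No solution has a zero component. Let $s\in\{-1,1\}^n$ have positive sum, and put

$$u_i:=\frac1{1-\theta^n}\sum_{j=0}^{n-1}\theta^j(s_{i-j}-\eta),\qquad\text{so that}\qquad u_i-s_i=\theta u_{i-1}-\eta.$$

For $\theta$ close enough to $1$, all the $u_i$ exceed $1$ for every such $s$, and $x_i=s_iu_i$ is a solution. By Lemma 4.1, the opposite orthants contain none.

There are therefore exactly $2^{n-1}$ components, one for each orthant with a majority of positive signs. By the proof of Proposition 3.3, projecting along any axis gives the same image as projecting only the components on its positive side. Every such projection has fewer components.

The next example shows that Theorem 2.1 needs preconditioning.

EXAMPLE 7.2. Take the quantifiers $(\forall,\forall,\exists)^T$ in

$$\begin{pmatrix}1&[0.7,1.3]&[0.7,1.3]\\ [0.7,1.3]&1&[-1.3,-0.7]\\1&-1&0\end{pmatrix}x=\begin{pmatrix}[0.97,1.03]\\ [0.97,1.03]\\ [-2,2]\end{pmatrix}.$$

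The row sums of $|(\operatorname{mid}\mathbf A)^{-1}|\,\Delta$ are at most $0.6$, so $\mathbf A$ is strongly regular and $\Sigma$ is bounded. It is described by

$$\begin{aligned}|x_1+x_2+x_3-1|&\le0.3\,(|x_2|+|x_3|-0.1),\\ |x_1+x_2-x_3-1|&\le0.3\,(|x_1|+|x_3|-0.1),\\ |x_1-x_2|&\le2.\end{aligned}$$

If $x_1,x_2\le0$, the first two left-hand sides add up to at least $1+\|x\|_1$, which exceeds the sum of their right-hand sides. So $X(\Sigma)$ lies in the union of the squares $F_{(1,0,0)}$ and $F_{(0,1,0)}$.

The first inequality excludes the first square. Its four edges belong to $X(\Sigma)$, because of the solutions

$$(0.9,0.1,0),\quad(1.1,-0.1,0),\quad(0.9,0,0.1),\quad(1.1,0,-0.1).$$

The symmetry $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$ gives the same conclusion for the second square. Hence $X(\Sigma)$ is a connected graph with six vertices and seven edges, and $\beta_1(\Sigma)=2>N_1(2)$.

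## 8. Discussion

We have obtained the exact maximum of each Betti number of a preconditioned right-quantified solution set, and a description of all its possible homotopy types. Although the hull of such a set has a closed formula [4], the set itself can have exponentially many holes, and arbitrary torsion from degree two on.

The two theorems depend on the hypotheses in different ways. The list of homotopy types is unchanged by universal quantifiers in the matrix (Remark 6.1). The proof of the upper bound uses $\Delta\ge0$ in the elimination step, and we do not know whether the bound holds for all preconditioned AE-solution sets.

Three other questions remain open. The bounds are attained for one $k$ at a time, and we have not determined the exact maximum of the sum of the Betti numbers. Proposition 6.1 may use exponentially many unknowns, and we do not know the least number needed for a given shape. Finally, Example 7.2 shows that the extremal values change without preconditioning, but does not determine them.

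## Appendix

The Erdős–Ko–Rado theorem [5] states that, for $1\le c\le n/2$, a family of pairwise intersecting $c$-element subsets of $[1..n]$ has at most $\binom{n-1}{c-1}$ members. The following weighted form is a standard consequence.

LEMMA A.1. *Let $\mathcal C$ be a family of nonempty, pairwise intersecting subsets of $[1..n]$, and let $\omega(0)\ge\dots\ge\omega(n)\ge0$. Then*

$$\sum_{C\in\mathcal C}\omega(|C|)\le\sum_{c=1}^n\binom{n-1}{c-1}\omega(c).$$

*Proof.* Let $a_c$ be the number of members of size $c$. Put $a^*_c:=\binom{n-1}{c-1}$, with $a^*_0:=0$. Then $a_c\le a^*_c$ for $c\le n/2$. For $c<n/2$, a set and its complement cannot both belong to $\mathcal C$, so

$$a_c+a_{n-c}\le\binom nc=a^*_c+a^*_{n-c}.$$

Therefore the quantity

$$a_c\,\omega(c)+a_{n-c}\,\omega(n-c)=a_c\bigl(\omega(c)-\omega(n-c)\bigr)+(a_c+a_{n-c})\,\omega(n-c)$$

does not decrease when $a$ is replaced by $a^*$. Sum over $c<n/2$, and add the middle term if $n$ is even. □

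LEMMA A.2. *Relation (4.3) holds, and for $0\le k\le m$,*

$$\tilde N_k(m)+\tilde N_{k-1}(m)=\binom mk2^{m-k}.$$

*Proof.* Both claims are immediate for $k=0$. For $k\ge1$, Pascal's rule gives, for every $m\ge0$,

$$\tilde N_k(m)+\tilde N_{k-1}(m)=\sum_{t\ge1}\binom mt\binom tk=\binom mk2^{m-k}.$$

Applying it to $\binom mt$ instead, we get

$$\tilde N_k(m)=\sum_{t\ge1}\binom{m-1}t\binom{t-1}k+\sum_{t\ge1}\binom{m-1}t\binom tk.$$

The first sum is $\tilde N_k(m-1)$, and the second is $\tilde N_k(m-1)+\tilde N_{k-1}(m-1)$. □

## References

1. Bahri, A., Bendersky, M., Cohen, F. R., and Gitler, S.: The Polyhedral Product Functor: A Method of Computation for Moment-Angle Complexes, Arrangements and Related Spaces, arXiv:0711.4689, 2007.
2. Bliek, C.: *Computer Methods for Design Automation*, PhD Thesis, Massachusetts Institute of Technology, 1992.
3. Cai, L.: On the Cohomology of Polyhedral Products with Space Pairs $(D^1,S^0)$, arXiv:1301.1518, 2013.
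4. Chabert, G. and Goldsztejn, A.: Extension of the Hansen-Bliek Method to Right-Quantified Linear Systems, *Reliable Computing* **13** (2007), pp. 325–349.
5. Erdős, P., Ko, C., and Rado, R.: Intersection Theorems for Systems of Finite Sets, *Quart. J. Math. Oxford (2)* **12** (1961), pp. 313–320.
6. Goldsztejn, A.: A Branch and Prune Algorithm for the Approximation of Non-Linear AE-Solution Sets, in: *ACM SAC*, 2006, pp. 1650–1654.
7. Hansen, E. R.: Bounding the Solution of Interval Linear Equations, *SIAM J. Numer. Anal.* **29** (5) (1992), pp. 1493–1503.
8. Hatcher, A.: *Algebraic Topology*, Cambridge University Press, 2002.
9. Hladík, M.: Properties of the Solution Set of Absolute Value Equations and the Related Matrix Classes, *SIAM J. Matrix Anal. Appl.* **44** (1) (2023), pp. 175–195.
10. Hladík, M. and Hartman, D.: Absolute Value Linear Programming, arXiv:2307.03510, 2023.
11. Hochster, M.: Cohen-Macaulay Rings, Combinatorics, and Simplicial Complexes, in: *Ring Theory II*, Dekker, 1977, pp. 171–223.
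12. Jansson, C.: Calculation of Exact Bounds for the Solution Set of Linear Interval Systems, *Linear Algebra and Its Applications* **251** (1997), pp. 321–340.
13. Rohn, J.: Cheap and Tight Bounds: The Recent Result by E. Hansen Can Be Made More Efficient, *Interval Computations* (4) (1993), pp. 13–21.
14. Sengar, A. K. S., Kumar, B., and Deepmala: Solution-Set Properties of Absolute Value Equations: Inverse Nonnegativity, Boundedness, and Connectedness, arXiv:2611.22598, 2026.
15. Shary, S. P.: A New Technique in Systems Analysis Under Interval Uncertainty and Ambiguity, *Reliable Computing* **8** (5) (2002), pp. 321–418.
16. Smale, S.: A Vietoris Mapping Theorem for Homotopy, *Proc. Amer. Math. Soc.* **8** (1957), pp. 604–610.
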